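# On the converse of the transition to linearity: when a nearly constant tangent kernel forces a nearly linear model

Claude

*Autonomous unpublished manuscript*

## Abstract

The aim of this paper is to determine how much linearity is implied by a nearly constant tangent kernel. Liu, Zhu and Belkin observed that a model with an exactly constant kernel is linear in its parameters. At finite width, however, the kernel is only nearly constant, and only in a ball. Consider a model with $p$ parameters and $n<p$ inputs whose kernel matrix has relative change at most $\epsilon$ in a ball of radius $R$. We show that its largest possible relative distance from the linear models, in the concentric ball of radius $r$, is
$$
\min\Big\{1,\ \frac rR+\sqrt\epsilon\,\log\big(1+\min\{n,p-n\}\big)+\epsilon\log(1+n)\Big\}
$$
up to universal constants. This extends the John–Kalton stability theorem, which concerns $p=n$, to every degree of over-parameterization. We also find the sharp bound for an arbitrary kernel spectrum when $p\ge 2n$, and the sharp bound on the movement of the tangent features. As a consequence, a model can train like a linear model from every initialization and still be far from all linear models.

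## 1 Introduction

Wide neural networks with a linear output layer have nearly constant tangent kernels [10], and are nearly linear in their parameters [13]. The two properties are usually treated as one. To compare them, fix a model $f(w;x)$ with $w\in\mathbb R^p$ and inputs $x_1,\dots,x_n$. Write
$$
F(w)=(f(w;x_i))_{i\le n},\qquad J(w)=DF(w),\qquad K(w)=J(w)J(w)^T
$$
for the predictions, the tangent features and the tangent kernel.

Liu, Zhu and Belkin [13, Propositions 2.2 and 2.3] show that $K$ is constant exactly when $F$ is affine, and that a small Hessian makes $K$ nearly constant. The first statement is an exact equivalence, while the second is quantitative but goes in one direction. We ask for the missing direction: *if the kernel is nearly constant, is the model nearly linear?*

More precisely, let $K_0=K(w_0)$ and suppose that, in spectral norm,
$$
\|K(w)-K_0\|\le\epsilon\qquad\text{for all }w\in B(w_0,R).\tag{1}
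$$
For $r\le R$, how large can the non-linearity
$$
\mathcal N_r(F):=\frac1r\ \inf_{A\text{ affine}}\ \sup_{w\in B(w_0,r)}\|F(w)-A(w)\|
$$
be?

**The answer depends on over-parameterization.** Take $K_0=I$ and $R=\infty$. For $p=n$ the worst case is known to be of order $\epsilon\log(1+n)$, as long as this is below one [11]. We show that one extra parameter adds a term $\sqrt\epsilon$. This term grows with the logarithm of the number of extra parameters until $p=2n$, and further parameters have no effect (Theorems 3.3 and 4.1). In particular, for $p\ge2n$ the kernel certifies linearity as $\epsilon\to0$ if and only if $\log n=o(\epsilon^{-1/2})$.

**The role of the spectrum.** Tangent kernels are often badly conditioned. If $K_0$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and $p\ge 2n$, the worst case is of order
$$
\sqrt{\lambda_1}\,\frac rR+\sqrt\epsilon+\max_j\min\big\{\sqrt{\lambda_j},\ \sqrt\epsilon\log(1+j)\big\}
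$$
(Theorems 3.2 and 4.1). For kernels of bounded trace this gives the sharp rate $\sqrt\epsilon\log(1/\epsilon)$, uniformly in $n$ and $p$.

**A constant kernel does not freeze the features.** The approximating linear model need not be the Taylor expansion at $w_0$. The gradient can even reverse direction while the kernel changes arbitrarily little. We find exactly how far a bound on the Hessian limits this effect (Theorem 4.2).

### 1.1 Discussion and related work

**Does this follow from the theory of wide networks?** That theory derives both properties from the architecture or from a rescaling [5, 10, 13]. We assume only (1), so our upper bounds apply to every smooth model, including networks with bottlenecks or non-linear outputs. Our lower bounds use specially built models and make no claim about standard architectures.

**What is known for a single input?** For $n=1$ and $\epsilon=0$, condition (1) is the eikonal equation. Its differentiable solutions have locally Lipschitz gradients; see Caffarelli and Crandall [4] and Ignat [8]. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2] showed that a scalar Lipschitz function is nearly affine around a segment on which it nearly attains its Lipschitz constant. Proposition 2.1 is a variant of these arguments. Using it for each input separately would lose a factor $\sqrt n$.

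**What is known for many inputs?** For $p=n$ and $K_0=I$, condition (1) describes the maps of small strain studied by John [9]. Matoušková [14] showed that their distance from isometries depends on the dimension, and Kalton [11] proved the sharp bound $C\epsilon(1+\log n)$. This is the closest earlier result. Square-root rates with dimension-dependent constants are known for near-isometries into a larger space [1] and for approximate Wigner symmetries [6]. All these maps nearly preserve distances. An over-parameterized model instead collapses $p-n$ directions, which may turn as $w$ moves. We know of no earlier sharp estimate in that setting.

**Which ideas are borrowed?** The logarithmic bound for almost additive maps between Hilbert spaces goes back to Enflo, Lindenstrauss and Pisier [7] and Kalton and Peck [12]. Lower bounds from coordinatewise logarithmic spirals appear in [6, 11, 14], and our example for the term $\epsilon\log n$ is theirs. We also use a Gaussian increment argument of Schechtman [15]. The new ingredients are:

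- a version of the logarithmic bound that is sensitive to scale (Theorem 3.1);
- a topological argument showing that few extra parameters affect few scales (Lemma 3.1);
- a scalar function whose gradient spirals at rate $\sqrt\epsilon$ (Lemma 4.1).

## 2 Notation and basic results

### 2.1 Notation

We write $\|\cdot\|$ for Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive universal constants. Balls are closed, $0<r\le R\le\infty$, and $r$ is finite. Models are $C^2$ in a neighborhood of $B(w_0,R)$.

Under (1) we set
$$
\delta=\sqrt\epsilon,\qquad \Lambda=\sqrt{\lambda_1+\epsilon},
$$
so that $F$ is $\Lambda$-Lipschitz in the ball. In proving upper bounds we assume $\epsilon>0$; the case $\epsilon=0$ follows by taking a limit.

The quantity $\mathcal N_r$ is a seminorm and is at most the Lipschitz constant. We translate so that $w_0=0$ and $F(0)=0$. Replacing $F(w)$ by $F(\rho w)/\rho$ divides $r$ and $R$ by $\rho$, and preserves both (1) and the non-linearity.

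### 2.2 A single input

**Proposition 2.1 (Nearly constant gradient norm ⇒ nearly linear function).** *Let $f$ be scalar, let $a\ge0$, and suppose $|\|\nabla f\|^2-a|\le\epsilon$ in $B(v,T)$. For each finite $0<\rho\le T$ there is a vector $s$ such that*
$$
|f(v+h)-f(v)-\langle s,h\rangle|\le\rho\Big(5\sqrt\epsilon+\sqrt{a+\epsilon}\,\frac\rho T\Big)\qquad\text{for all }\|h\|\le\rho .
$$

The next proposition separates the effect of a finite $R$ from that of $\epsilon$. Both are proved in Appendix A.

**Proposition 2.2 (Change of scale).** *Under (1), there is $\rho\in(0,r]$ such that $\Lambda\rho/R\le\delta/4$ and*
$$
\mathcal N_r(F)\le2\mathcal N_\rho(F)+66\Lambda r/R .
$$

After rescaling, it therefore suffices to bound $\mathcal N_1(F)$ when $R\ge4\Lambda/\delta$. We call such a model *normalized*. For a normalized model, Proposition 2.1 shows that for each $u\in\mathbb R^n$ there is $s\in\mathbb R^p$ with
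$$
|\langle u,F(h)\rangle-\langle s,h\rangle|\le6\delta\|u\|\qquad\text{for all }\|h\|\le1.\tag{2}
$$

## 3 From a nearly constant kernel to a nearly linear model

By (2), every linear combination of the predictions is nearly linear. The difficulty is that $s$ need not depend linearly on $u$. We first give a general tool for this problem and then apply it in two ways.

### 3.1 Linearizing a weakly linear map

**Definition 3.1.** Let $\Phi:\mathbb R^d\to\mathbb R^{d'}$ be Borel, with $\Phi(tx)=t\Phi(x)$ for all real $t$. We call $\Phi$ *$\kappa$-weakly linear* if for each unit vector $z$ there is $s_z$ with
$$
|\langle z,\Phi(x)\rangle-\langle s_z,x\rangle|\le\kappa\|x\|\qquad\text{for all }x .
$$
Its *defect* is $\partial\Phi(x,y)=\Phi(x+y)-\Phi(x)-\Phi(y)$.

**Definition 3.2.** Let $0<\sigma\le1/2$. A random vector $Mg$ is *$\sigma$-flat* if $g$ is a standard Gaussian vector and $M$ is an independent random matrix, taking finitely many values, with
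$$
\|M\|_F\le1,\qquad \mathbb E\|M\|^2\le\sigma .
$$
A pair $(Mg,M'g)$, with $(M,M')$ independent of $g$, is $\sigma$-flat if both members are.

Thus a flat vector has little variance in any one direction. Define
$$
\eta_\Phi(\sigma)=\kappa\sigma+\sup_{(X,X')\ \sigma\text{-flat}}\|\partial\Phi(X,X')\|_{L^2}.
$$
Since $\|\partial\Phi(x,y)\|\le2\kappa(\|x\|+\|y\|)$, we always have $\eta_\Phi\le5\kappa$.

**Theorem 3.1.** *Let $\Phi:\mathbb R^d\to\mathbb R^{d'}$ be $\kappa$-weakly linear. Put $\sigma_j=2^{-2^j}$, and let $j_*$ be the least $j\ge0$ with $\sigma_j\le d^{-2}$. There is a linear map $L$ such that*
$$
\|\Phi(x)-Lx\|\le C\Big(\kappa+\sum_{0\le j<j_*}2^j\,\eta_\Phi(\sigma_j)\Big)\|x\|\qquad\text{for all }x .
$$

See Appendix B for the proof. Note that $2^{j_*}\le C\log(1+d)$, so the right side is at most $C\kappa\log(1+d)\|x\|$. This is the classical bound. The theorem improves on it when the defect is small on flat vectors.

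### 3.2 Any number of parameters

**Theorem 3.2 (Non-linearity is controlled by the spectrum).** *Under (1), for all $n$ and $p$,*
$$
\mathcal N_r(F)\le C\Big(\sqrt{\lambda_1}\,\frac rR+\sqrt\epsilon+\max_{j\le n}\min\big\{\sqrt{\lambda_j},\ \sqrt\epsilon\log(1+j)\big\}\Big).\tag{3}
$$

*Proof.* First let $F$ be normalized. The vectors $s$ satisfying (2) form a non-empty compact convex set. Let $S(u)$ be its element of least norm. Then $S(tu)=tS(u)$ for real $t$. Condition (2) is closed in $(u,s)$, so $\|S\|$ is lower semicontinuous. Hence $S$ has a Borel graph and is Borel.

Exchanging the roles of $u$ and $h$ in (2) shows that $S:\mathbb R^n\to\mathbb R^p$ is $6\delta$-weakly linear. Theorem 3.1 gives $L$ with $\|S(u)-Lu\|\le C\delta\log(1+n)\|u\|$. By (2), $\|F(h)-L^Th\|\le C\delta\log(1+n)$ in the unit ball. Together with Proposition 2.2, this proves for every model satisfying (1) that
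$$
\mathcal N_r(F)\le C\big(\delta\log(1+n)+\Lambda r/R\big).\tag{4}
$$

Now rotate the outputs so that $K_0$ is diagonal. Let $b$ be the maximum in (3), and let $q$ be the number of indices with $\sqrt{\lambda_j}>b$. Then $\delta\log(1+q)\le b$. Apply (4) to the first $q$ outputs, if there are any. The remaining outputs form a map with Lipschitz constant at most $\sqrt{b^2+\epsilon}\le b+\delta$. Adding the two bounds gives (3). ∎

For the root mean square error one divides $F$ by $\sqrt n$. If the original kernel has diagonal entries at most one, the new $K_0$ has trace at most one, so $\lambda_j\le1/j$. Splitting the maximum in (3) at $j=1/\epsilon$ gives the following.

**Corollary 3.1.** *If (1) holds with $\operatorname{tr}K_0\le1$ and $0<\epsilon\le1/2$, then for all $n$ and $p$,*
$$
\mathcal N_r(F)\le C\big(\sqrt\epsilon\log(1/\epsilon)+r/R\big).
$$

### 3.3 Dependence on over-parameterization

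We now take $K_0=I$ and $\epsilon\le1/2$, and write $k=p-n\ge1$. This covers relative changes of any invertible kernel: if $(1-\epsilon)K_0\preceq K(w)\preceq(1+\epsilon)K_0$, apply the results to $K_0^{-1/2}F$.

For a normalized model, define $\Phi(0)=0$ and
$$
\Phi(x)=\frac{\|x\|}2\Big(F\Big(\frac x{\|x\|}\Big)-F\Big(-\frac x{\|x\|}\Big)\Big).\tag{5}
$$
By (2), $\Phi$ is $6\delta$-weakly linear, and $\|F-\Phi\|\le12\delta$ in the unit ball.

**Why should the number of extra parameters matter?** On vectors whose length is nearly preserved by $\Phi$, the defect improves from $\sqrt\epsilon$ to $\epsilon$. By the Borsuk–Ulam theorem, every subspace of dimension $k+1$ contains such a vector. Concentration of measure then shows that sufficiently flat random vectors nearly keep their length too. The following lemma, proved in Appendix C, makes this precise.

**Lemma 3.1.** *The map (5) satisfies*
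$$
\eta_\Phi(\sigma)\le C\Big(\epsilon+\sqrt\epsilon\,\min\big\{1,((k+1)\sigma)^{1/4}\big\}\Big).
$$

Combining it with Theorem 3.1 gives the main result.

**Theorem 3.3 (Non-linearity is controlled by the excess of parameters).** *Suppose (1) holds with $K_0=I$, $\epsilon\le1/2$ and $p>n$. Then*
$$
\mathcal N_r(F)\le C\min\Big\{1,\ \frac rR+\sqrt\epsilon\,\log\big(1+\min\{n,p-n\}\big)+\epsilon\log(1+n)\Big\}.\tag{6}
$$

*Proof.* The bound by a constant holds because $\Lambda\le2$. If $k>n$, use (4).

Let $k\le n$, so that $p\le2n$. By Proposition 2.2 we may assume that $F$ is normalized. Apply Theorem 3.1 to (5), with $d=p$, and use Lemma 3.1. The terms $\epsilon$ contribute at most $C\epsilon\log(1+n)$. The other terms contribute at most
$$
C\delta\sum_{j\ge0}2^j\min\big\{1,((k+1)2^{-2^j})^{1/4}\big\}.
$$
In this sum, the indices with $2^j\le2\log_2(k+1)$ give at most $4\log_2(k+1)$. Every other summand is at most $2^j2^{-2^j/8}$, and these numbers have a finite sum. Hence $\Phi$, and therefore $F$, is within $C\delta\log(1+k)+C\epsilon\log(1+n)$ of a linear map in the unit ball. ∎

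## 4 Non-linear models with a nearly constant kernel

In this section we show that each term in the preceding bounds is needed. The main example is a function of two parameters whose gradient turns by an angle $\gamma$ at each scale, while its length changes only by $O(\gamma^2)$ in total.

**Lemma 4.1.** *There is a constant $C_0\ge1$ such that, for each $\gamma\in(0,1]$ and integer $m\ge1$, some smooth $\phi=\phi_{\gamma,m}:\mathbb R^2\to\mathbb R$ has the following properties.*

1. *Everywhere, $|\|\nabla\phi\|^2-1|\le C_0\gamma^2$ and $\|\nabla^2\phi\|\le C_0\gamma4^m$.*
2. *$\phi(x,y)=x$ when $|y|\ge1$.*
3. *$\phi(x,y)=x\cos m\gamma+y\sin m\gamma$ when $\|(x,y)\|\le4^{-m}$.*

**From small scales to unit scale.** The turning happens so close to the line $y=0$ that it barely affects the values of one copy of $\phi$. With many inputs it becomes visible. Consider the network
$$
f(W;x)=\phi(Wx),\qquad W\in\mathbb R^{2\times n},\tag{7}
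$$
on $n$ orthonormal inputs. It consists of a linear layer and a non-linear output map. A unit change of $W$ can be concentrated on one input, or spread over all inputs at scale $1/\sqrt n$. The slopes seen by these two changes differ by about $\gamma\log n$, and no linear model fits both.

**Theorem 4.1 (The bounds are sharp).** *Let $r\le R$ be arbitrary.*

1. *For all $p>n\ge1$ and $0\le\epsilon\le1/2$, some smooth model satisfying (1) with $K_0=I$ attains (6) up to a universal factor.*
2. *For every positive semidefinite $K_0$, all $p\ge2n$ and all $\epsilon\ge0$, some smooth model satisfying (1) attains (3) up to a universal factor.*

The lemma and the theorem are proved in Appendix D. Taking $n=\lceil\epsilon^{-1/2}\rceil$ and $K_0=I/n$ in part 2 shows that the logarithm in Corollary 3.1 cannot be removed.

| Setting | Worst-case $\mathcal N_r$ |
|---|---|
| $p=n$ (Kalton [11]) | $\epsilon\log(1+n)$ |
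| $p=n+k$, $1\le k\le n$ | $\sqrt\epsilon\log(1+k)+\epsilon\log(1+n)$ |
| $p\ge2n$ | $\sqrt\epsilon\log(1+n)$ |
| $\operatorname{tr}K_0\le1$, $n$ and $p$ unrestricted | $\sqrt\epsilon\log(1/\epsilon)$ |

*Table 1: Orders of magnitude for $R=\infty$, truncated at one. In the first three rows $K_0=I$.*

**Movement of the tangent features.** Take $\gamma=\pi/m$ in Lemma 4.1. The kernel then changes by $O(m^{-2})$, yet $\nabla\phi(0,0)=-\nabla\phi(0,1)$. So (1) alone does not keep the features close to their initial value. A bound on the Hessian restores control, even if the Hessian is not small.

**Theorem 4.2.** *Suppose (1) holds with $\epsilon>0$, and $\|\nabla^2\langle u,F\rangle\|\le\beta$ in $B(w_0,R)$ for all unit $u$. For $r\le R/2$,*
$$
\sup_{w\in B(w_0,r)}\|J(w)-J(w_0)\|\le C\Big(\sqrt\epsilon\,\log\Big(2+\frac{\beta r}{\sqrt\epsilon}\Big)+\sqrt{\lambda_1}\,\frac rR\Big).
$$
*Conversely, let $0<\epsilon\le1/2$ and $\beta r\ge\sqrt\epsilon$. There is such a model, with $n=1$, $p=2$, $K_0=1$ and $R=\infty$, for which the left side is at least*
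$$
c\min\big\{1,\ \sqrt\epsilon\log(2+\beta r/\sqrt\epsilon)\big\}.
$$

The proof is in Appendix E. Logarithmic turning of the Jacobian, at rate $\epsilon$, is familiar from [9]. Here the rate is $\sqrt\epsilon$.

## 5 Linear training dynamics without linearity

Liu, Zhu and Belkin [13] stress that convergence of gradient methods does not require near-linearity. Our examples show that nearly linear *dynamics* do not require it either.

Suppose (1) holds with $K_0=I$ and $R=\infty$. Under gradient flow for $\frac12\|F(w)-y\|^2$, the residual $e=F(w)-y$ satisfies $\dot e=-Ke$, so its norm does not increase. Writing $\dot e=-e-(K-I)e$ and integrating gives
$$
\|e(t)-\exp(-t)\,e(0)\|\le\epsilon\|e(0)\|\qquad\text{for all }t\ge0 .
$$
Thus, from every initialization and for all labels, the predictions follow the dynamics of a linear model up to relative error $\epsilon$. Nevertheless, for $n\ge\exp(\epsilon^{-1/2})$, the construction in Appendix D gives a network (7) with this property and with $\mathcal N_1(F)\ge c$.

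## Appendix A: Proofs of Propositions 2.1 and 2.2

*Proof of Proposition 2.1.* If $a\le\epsilon$, then $f$ is $\sqrt{2\epsilon}$-Lipschitz and we take $s=0$. Otherwise put
$$
\mu_\pm=\sqrt{a\pm\epsilon},\qquad t=\min\{T,\ \mu_+\rho/\delta\}.
$$
Follow the unit field $\nabla f/\|\nabla f\|$ from $v$ for time $t$. This gives a point $v+b$ with $\|b\|\le t$ and $f(v+b)\ge f(v)+\mu_-t$. For $\|h\|\le\rho$,
$$
\|b-h\|\le\frac{t^2+\|b-h\|^2}{2t}\le t-\frac{\langle b,h\rangle}t+\frac{\rho^2}{2t}.
$$
Since $f$ is $\mu_+$-Lipschitz, we obtain
$$
f(v+h)-f(v)\ge\langle s_+,h\rangle-E,\qquad s_+=\frac{\mu_+b}t,\qquad E=(\mu_+-\mu_-)t+\frac{\mu_+\rho^2}{2t}.
$$
The same argument for $-f$ gives $s_-$ with $f(v+h)-f(v)\le\langle s_-,h\rangle+E$. Using both $h$ and $-h$, we get $|\langle s_+-s_-,h\rangle|\le2E$. Therefore $s=(s_++s_-)/2$ has error at most $2E$.

Finally, $\mu_+-\mu_-\le2\epsilon/\mu_+$ and $1/t\le1/T+\delta/(\mu_+\rho)$. Hence $2E\le5\delta\rho+\mu_+\rho^2/T$. ∎

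*Proof of Proposition 2.2.* Put $\rho_i=2^{-i}r$. Let $j\ge0$ be least with $\Lambda\rho_j/R\le\delta/4$, and set $\rho=\rho_j$. If $j\ge1$, minimality gives $\delta j\le\delta2^{j-1}\le4\Lambda r/R$. The bound $\delta j\le4\Lambda r/R$ also holds for $j=0$.

Applying Proposition 2.1 to $\langle u,F\rangle$ for every unit $u$ gives
$$
\|F(h)-2F(h/2)\|\le3\rho_i(5\delta+\Lambda\rho_i/R)\qquad\text{for }\|h\|\le\rho_i .
$$
For $\|w\|\le r$, take $h=2^{-i}w$, multiply by $2^i$, and sum over $i<j$:
$$
\|F(w)-2^jF(2^{-j}w)\|\le r(15\delta j+6\Lambda r/R)\le66\Lambda r^2/R .
$$
Suppose an affine map has error $\rho E$ in $B(0,\rho)$. Since $F(0)=0$, its linear part $L$ has error at most $2\rho E$ there. Thus $\|2^jF(2^{-j}w)-Lw\|\le2rE$, and the claim follows. ∎

## Appendix B: Proof of Theorem 3.1

Write $\eta=\eta_\Phi$. Weak linearity implies that $\Phi$ is bounded on the unit sphere, so all moments below are finite. Define
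$$
D(X)=\inf_{L\text{ linear}}\|\Phi(X)-LX\|_{L^2},\qquad \alpha(\sigma)=\sup_{X\ \sigma\text{-flat}}D(X).
$$
The main point is the recursion
$$
\alpha(\sigma)\le\alpha(\sigma^2)+23\,\eta(\sigma)\log_2(1/\sigma).\tag{8}
$$

**Step 1: Gaussian vectors.** Let $G,G'$ be independent centered Gaussians with covariance $\Sigma$, where $\operatorname{tr}\Sigma\le1$. Let $LG$ be the $L^2$ projection of $\Phi(G)$ onto the linear functions of $G$, and put $\Psi=\Phi-L$.

The function $\Psi(G)$ is odd and orthogonal to linear functions, so its Hermite expansion starts at degree three. By homogeneity and Mehler's formula, passing from $\Psi(G)$ to
$$
\mathbb E[\Psi(G+G')\mid G]=\sqrt2\,\mathbb E\big[\Psi\big((G+G')/\sqrt2\big)\mid G\big]
$$
multiplies the component of degree $i\ge3$ by $2^{(1-i)/2}\le1/2$. Moreover,
$$
\mathbb E[\partial\Phi(G,G')\mid G]=\mathbb E[\Psi(G+G')\mid G]-\Psi(G).
$$
Consequently
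$$
\|\Psi(G)\|_{L^2}\le2\|\partial\Phi(G,G')\|_{L^2}\le8\kappa.\tag{9}
$$

Suppose the non-zero eigenvalues of $\Sigma$ are at least $\tau\in(0,1]$. For unit $z$, the vector $v=s_z-L^Tz$ satisfies $|\langle z,\Psi(x)\rangle-\langle v,x\rangle|\le\kappa\|x\|$. By (9), $\|\langle v,G\rangle\|_{L^2}\le9\kappa$. So the projection of $v$ onto the range of $\Sigma$ has norm at most $9\kappa\tau^{-1/2}$, and
$$
\|\Psi(x)\|\le10\kappa\tau^{-1/2}\|x\|\qquad\text{for }x\in\operatorname{range}\Sigma.\tag{10}
$$
A $\sigma$-flat vector has $\mathbb E\|X\|^2\le d\sigma$. Using (10) with $\Sigma=I/d$, we conclude that
$$
\alpha(\sigma)\le10\kappa\qquad\text{for }\sigma\le d^{-2}.\tag{11}
$$

**Step 2: Averaging.** Let $X=Mg$ be $\sigma$-flat, and put $V=MM^T$ and $\Sigma=\mathbb EV$. For $N$ a power of two, let $X_N$ be the sum of $N$ independent copies of $X$, divided by $\sqrt N$. Given the copies of $M$, it is Gaussian with covariance $V_N$, the average of the copies of $V$. Hence $X_N$ is $\sigma$-flat. Also $\|V\|_F\le\operatorname{tr}V\le1$, so
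$$
\mathbb E\|V_N-\Sigma\|_F^2\le1/N.\tag{12}
$$

Two independent copies $X_N,X_N'$ form a $\sigma$-flat pair, after padding their matrices with zeros. For any linear $L$, the vector $\Psi(X_N)$, where $\Psi=\Phi-L$, has mean zero by symmetry. Therefore
$$
\|\Psi(X_N)\|_{L^2}=2^{-1/2}\|\Psi(X_N)+\Psi(X_N')\|_{L^2}\le\|\Psi(X_{2N})\|_{L^2}+\eta(\sigma).
$$
Now fix $N$ to be the least power of two with $N\ge4\sigma^{-6}$. Then $\log_2N\le9\log_2(1/\sigma)$, and iteration gives
$$
D(X)\le D(X_N)+9\eta(\sigma)\log_2(1/\sigma).\tag{13}
$$

**Step 3: A nearly Gaussian part and a flatter part.** Put $\tau=\sigma^2/2$. Let $P$ project onto the eigenspaces of $\Sigma$ with eigenvalues above $\tau$, and let $Q=I-P$. The pair $(PX_N,QX_N)$ is $\sigma$-flat. Using linear maps of the form $L_1P+L_2Q$, we get
$$
D(X_N)\le\eta(\sigma)+D(PX_N)+D(QX_N).\tag{14}
$$
By (12), $\mathbb E\|QV_NQ\|\le\tau+N^{-1/2}\le\sigma^2$. Thus $D(QX_N)\le\alpha(\sigma^2)$.

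To bound $D(PX_N)$ we may assume $P\ne0$ and work in its range. Put $B=PV_NP$ and $B_0=P\Sigma P$. With a new standard Gaussian $g$, let $Y=B^{1/2}g$ and $G=B_0^{1/2}g$. Then $Y$ has the law of $PX_N$, and $(Y,-G)$ is a $\sigma$-flat pair.

For $\Delta=B^{1/2}-B_0^{1/2}$ we have $B-B_0=B^{1/2}\Delta+\Delta B_0^{1/2}$. Taking the Frobenius inner product with $\Delta$ gives $\sqrt\tau\|\Delta\|_F\le\|B-B_0\|_F$. By (12), $\|Y-G\|_{L^2}\le(\tau N)^{-1/2}$.

Let $\Psi$ be the map associated with $G$ in Step 1. We have
$$
\Psi(Y)=\Psi(G)+\Psi(Y-G)-\partial\Phi(Y,-G).
$$
Since $G$ and an independent copy also form a $\sigma$-flat pair, (9) and (10) give
$$
D(PX_N)\le2\eta(\sigma)+10\kappa\tau^{-1}N^{-1/2}+\eta(\sigma)\le3\eta(\sigma)+10\kappa\sigma\le13\eta(\sigma).
$$
Together with (13) and (14), this proves (8). Since $\sigma_{j+1}=\sigma_j^2$, it follows from (8) and (11) that
$$
\alpha(1/2)\le10\kappa+23\sum_{j<j_*}2^j\eta(\sigma_j).
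$$

**Step 4: One linear map for all points.** Let $x_1,\dots,x_q$ be unit vectors containing a basis. Draw $x$ from them with arbitrary probabilities $\mu_i$, and let $g$ be an independent scalar standard Gaussian. The vector $xg/\sqrt2$ is $1/2$-flat, so by homogeneity
$$
\inf_L\sum_i\mu_i\|\Phi(x_i)-Lx_i\|^2\le2\alpha(1/2)^2 .
$$
The sum is convex in $L$ and linear in $\mu$, and $\mu$ ranges over a compact simplex. By the minimax theorem and coercivity, some $L$ satisfies $\|\Phi(x_i)-Lx_i\|\le\sqrt2\,\alpha(1/2)$ for all $i$. The set of such $L$ is compact. By the finite intersection property, one $L$ works for all unit vectors. ∎

## Appendix C: Proof of Lemma 3.1

We use three standard facts; see [3] for the last two.

- *Borsuk–Ulam theorem.* An odd continuous map $S^{n-1}\to\mathbb R^{n-1}$ has a zero.
- *Gaussian concentration.* A centered $b$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with parameter $b$. In particular, its variance is at most $b^2$.
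- *Dudley's bound on the sphere.* If a continuous process $(\xi_\theta)_{\theta\in S^k}$ has centered sub-Gaussian increments with parameter $b\|\theta-\theta'\|$, then $\mathbb E\sup_\theta(\xi_{\theta_0}-\xi_\theta)\le Cb\sqrt{k+1}$.

Recall that $\Lambda=\sqrt{1+\epsilon}$ and $R\ge4/\delta$. The odd part of $F$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ on the unit sphere, so $\Phi$ is $3\Lambda$-Lipschitz. We measure the loss of length by
$$
\psi(x)=\max\{0,\ (1-6\epsilon)\|x\|-\|\Phi(x)\|\}.
$$
This function is positively homogeneous and $6$-Lipschitz.

For $\|z\|\le2/\delta$, solve $\dot w=J(w)^TK(w)^{-1}z$ from $w=0$ for unit time. The squared speed is $z^TK^{-1}z\le\|z\|^2/(1-\epsilon)$, so the path stays inside $B(0,R)$. Its endpoint $\ell(z)$ is continuous in $z$ and satisfies
$$
F(\ell(z))=z,\qquad\|\ell(z)\|^2\le\|z\|^2/(1-\epsilon).\tag{15}
$$

**Step 1: The defect is controlled by the loss of length.** Let $h\in\mathbb R^p$ and $z\in\mathbb R^n$ be unit vectors, and let $1\le t\le1/\delta$. Expand the inequality
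$$
\|F(h)-tz\|^2\le(1+\epsilon)\|h-\ell(tz)\|^2 .
$$
Using (15) and $(1+\epsilon)/(1-\epsilon)\le1+4\epsilon$, we find
$$
\frac{1+\epsilon}t\langle\ell(tz),h\rangle-\langle z,F(h)\rangle\le\frac{1-\|F(h)\|^2}{2t}+3\epsilon t .
$$
Average this with the same inequality for $(-h,-z)$, and put $s=(1+\epsilon)(\ell(tz)-\ell(-tz))/(2t)$. Convexity of the squared norm gives
$$
\langle s,h\rangle-\langle z,\Phi(h)\rangle\le\frac{1-\|\Phi(h)\|^2}{2t}+3\epsilon t\le\frac{1-\|\Phi(h)\|}t+3\epsilon t\le\frac{\psi(h)}t+9\epsilon t .
$$
The left side is odd in $h$ and the right side is even, so the bound holds in absolute value. The vector $s$ does not depend on $h$. Extending by homogeneity and taking the supremum over $z$, we obtain
$$
\|\partial\Phi(x,y)\|\le9\epsilon t\big(\|x\|+\|y\|+\|x+y\|\big)+\frac{\psi(x)+\psi(y)+\psi(x+y)}t.\tag{16}
$$

**Step 2: Every subspace $U$ of dimension $k+1$ contains a unit vector $h$ with $\psi(h)=0$.** The space $U^\perp$ has dimension $n-1$. The projection of $\ell(2z)-\ell(-2z)$ onto it is odd and continuous in $z\in S^{n-1}$. Hence, for some $z$, the points $\ell_\pm=\ell(\pm2z)$ satisfy $\ell_+-\ell_-\in U$.

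Their images under $F$ are at distance $4$, so $\|\ell_+-\ell_-\|\ge4/\Lambda\ge4-2\epsilon$. Let $h$ be the unit vector in the direction of $\ell_+-\ell_-$. By (15),
$$
\|\ell_+-h\|^2+\|\ell_-+h\|^2\le8(1+2\epsilon)+2-2(4-2\epsilon)=2+20\epsilon .
$$
Passing from $\ell_+$ to $\ell_-$ through $h$ and $-h$ now gives
$$
4\le2\|\Phi(h)\|+\Lambda\big(\|\ell_+-h\|+\|\ell_-+h\|\big)\le2\|\Phi(h)\|+2\sqrt{(1+\epsilon)(1+10\epsilon)} .
$$
The last term is at most $2+11\epsilon$. Thus $\|\Phi(h)\|\ge1-6\epsilon$, as required.

**Step 3: Flat vectors lose little length.** Fix a deterministic $p\times q$ matrix $M$. Let $\Gamma$ be a $q\times(k+1)$ standard Gaussian matrix, and put $\xi_\theta=\psi(M\Gamma\theta)$ for $\theta\in S^k$. Each $\xi_\theta$ has the law of $\psi(Mg)$. Either $M\Gamma$ has a non-trivial null space, or Step 2 applies to its range. In both cases $\min_\theta\xi_\theta=0$.

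As in [15], note that $a=\Gamma(\theta+\theta')/2$ and $b=\Gamma(\theta-\theta')/2$ are independent. Given $a$, the increment
$$
\xi_\theta-\xi_{\theta'}=\psi(M(a+b))-\psi(M(a-b))
$$
is an odd, $12\|M\|$-Lipschitz function of $b$. It is therefore centered and sub-Gaussian with parameter $6\|M\|\|\theta-\theta'\|$. Dudley's bound gives
$$
\mathbb E\psi(Mg)=\mathbb E\sup_\theta(\xi_{\theta_0}-\xi_\theta)\le C\|M\|\sqrt{k+1}.
$$
The variance of $\psi(Mg)$ is at most $36\|M\|^2$, so the same bound holds for $\|\psi(Mg)\|_{L^2}$, with a larger constant.

**Step 4: Choice of $t$.** Let $(X,X')=(Mg,M'g)$ be $\sigma$-flat. Apply Step 3 conditionally to $M$, $M'$ and $M+M'$. With $\nu=((k+1)\sigma)^{1/4}$, inequality (16) yields
$$
\|\partial\Phi(X,X')\|_{L^2}\le C(\epsilon t+\nu^2/t).
$$
If $\nu\le1$, the choice $t=\max\{1,\nu/\delta\}$ is allowed and gives $C(\epsilon+\delta\nu)$. The additional term $6\delta\sigma$ in $\eta_\Phi$ is at most $6\delta\nu$. If $\nu>1$, use $\eta_\Phi\le30\delta$. ∎

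## Appendix D: Proofs of the lower bounds

### D.1 Proof of Lemma 4.1

Let $(x_j,y_j)$ be the coordinates in the frame rotated by $j\gamma$, so that $x_j=x\cos j\gamma+y\sin j\gamma$. Consider the long rectangles
$$
Q_j=\{\gamma|x_j|\le4^{-j},\ |y_j|\le4^{-j}\}.
$$
We have $|x_j|\le|x_{j+1}|+\gamma|y_{j+1}|$ and $|y_j|\le\gamma|x_{j+1}|+|y_{j+1}|$. Hence $Q_{j+1}\subset\frac12Q_j$.

Fix a smooth function $\chi$ that equals one on $[-\frac12,\frac12]^2$ and has compact support in $(-1,1)^2$. Put $\chi_j=\chi(4^j\gamma x_j,4^jy_j)$ and
$$
\phi=x_0+\sum_{j=0}^{m-1}\chi_j\,(x_{j+1}-x_j).
$$
Outside the interior of $Q_0$ we have $\phi=x_0$. On $Q_m$ the sum telescopes and $\phi=x_m$. This proves properties 2 and 3.

On $Q_j\setminus Q_{j+1}$, for $j<m$, we have $\phi=x_j+\chi_j(x_{j+1}-x_j)$, where
$$
x_{j+1}-x_j=(\cos\gamma-1)x_j+y_j\sin\gamma=O(\gamma4^{-j}).
$$
The derivatives of $\chi_j$ in $x_j$ and $y_j$ are $O(\gamma4^j)$ and $O(4^j)$ respectively, and its second derivatives are $O(16^j)$. Thus
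$$
\partial_{x_j}\phi=1+O(\gamma^2),\qquad\partial_{y_j}\phi=O(\gamma),\qquad\|\nabla^2\phi\|=O(\gamma4^j).
$$
The implied constants depend only on $\chi$, and the bounds extend to the boundaries by continuity. This proves property 1. ∎

### D.2 A test for non-linearity

**Lemma D.1.** *Let $e_1,\dots,e_q$ be orthonormal and suppose $F(\pm e_i)=0$ for all $i$. Suppose also that $F(-w)=-F(w)$ and $\|F(w)\|\ge b/4$ at all points $w=(4\sqrt q)^{-1}\sum_i\pm e_i$. Then $\mathcal N_1(F)\ge b/5$.*

*Proof.* Let an affine map with linear part $L$ have error $E$ in the unit ball. Taking odd parts gives $\|Le_i\|\le E$ and $\|F(w)-Lw\|\le E$. The average of $\|Lw\|^2$ over all signs is at most $E^2/16$. For some choice of signs, therefore, $b/4\le E+E/4$. ∎

If $m\le1+\lfloor\log_{16}q\rfloor$, the coordinates of these points $w$ have absolute value at most $4^{-m}$.

### D.3 Proof of Theorem 4.1

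Rotate the outputs so that $K_0$ is diagonal. We give one example for each term, which suffices because a sum of three terms is at most three times the largest. Each example modifies the linear model $F_i=\sqrt{\lambda_i}\,x_i$, where $x_i$ and $y_i$ now denote parameters. Outputs not mentioned are unchanged. Examples 2–4 satisfy (1) on the whole space, so there we may rescale to $r=1$ and assume $\epsilon>0$.

**Example 1: the term $\sqrt{\lambda_1}\,r/R$.** For finite $R$, let $F_1=\sqrt{\lambda_1}\,\|(x_1-2R,\,y_1)\|$. This uses one extra parameter. The model is smooth near $B(0,R)$ and its kernel is exactly constant there. The second difference at $y_1=-r,0,r$, with the other parameters zero, is
$$
2\sqrt{\lambda_1}\big(\sqrt{4R^2+r^2}-2R\big)\ge\frac{2\sqrt{\lambda_1}\,r^2}{5R}.
$$
It is also at most $4r\mathcal N_r(F)$. Hence $\mathcal N_r(F)\ge\sqrt{\lambda_1}\,r/(10R)$.

**Example 2: the term $\sqrt\epsilon$.** Let $F_1=\sqrt{\lambda_1}\,x_1+\delta(1-\cos y_1)$. Then $K_{11}=\lambda_1+\epsilon\sin^2y_1$, and the same second difference gives $\mathcal N_1(F)\ge c\delta$. This also covers the indices $j$ in (3) with $\lambda_j<\epsilon$.

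**Example 3: the terms with $\sqrt\epsilon\log$.** Fix $q$ with $\lambda_q\ge\epsilon$. For $i\le q$, put
$$
\gamma_i=\sqrt{\frac{\epsilon}{C_0\lambda_i}},\qquad m=\min\{1+\lfloor\log_{16}q\rfloor,\ \lfloor1/\gamma_q\rfloor\},\qquad F_i=\sqrt{\lambda_i}\,\phi_{\gamma_i,m}(x_i,y_i).
$$
This uses $n+q$ parameters. By Lemma 4.1, the kernel is diagonal, equals $K_0$ at the origin, and satisfies (1) everywhere.

Apply Lemma D.1 to the coordinate directions $y_1,\dots,y_q$. Property 2 gives $F(\pm e_i)=0$. At the other test points, property 3 gives $F_i=\sqrt{\lambda_i}\,y_i\sin m\gamma_i$. Since $m\gamma_i\le1$, we may take $b=m\delta/(2\sqrt{C_0})$. Hence
$$
\mathcal N_1(F)\ge c\min\{\sqrt{\lambda_q},\ \sqrt\epsilon\log(1+q)\}.
$$
Examples 1–3 prove part 2. For part 1, use this example with $\lambda_i=1$ and $q=\min\{n,p-n\}$. When $q=n$, it is the network (7).

**Example 4: the term $\epsilon\log(1+n)$, following [11, 14].** Let $K_0=I$. For $n=1$ this term is covered by Example 2, so let $n\ge2$. Put
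$$
q=\lfloor n/2\rfloor,\qquad\gamma=\epsilon/3,\qquad m=\min\{1+\lfloor\log_{16}q\rfloor,\ \lfloor1/\gamma\rfloor\}.
$$
Choose a smooth function $\vartheta$ equal to $m\gamma$ on $[0,4^{-m}]$ and to zero on $[1,\infty)$, with $|t\vartheta'(t)|\le\gamma$. This is possible because $\log4>1$.

Let $T$ rotate $v\in\mathbb R^2$ by the angle $\vartheta(\|v\|)$. Its derivative is a rotation times $I+E$, with $\|E\|\le\gamma$. Thus $\|DT\,DT^T-I\|\le2\gamma+\gamma^2\le\epsilon$.

Let $F$ apply $T$ to $q$ disjoint pairs of the coordinates $x_i$. Apply Lemma D.1 to $F(w)-(x_1,\dots,x_n)$, using one coordinate direction from each pair and $b=2\sin(m\gamma/2)$. We obtain $\mathcal N_1(F)\ge c\min\{1,\epsilon\log(1+n)\}$. Together with Examples 1 and 3, this proves part 1. ∎

## Appendix E: Proof of Theorem 4.2

**Upper bound.** Fix a unit vector $u$. Put $f=\langle u,F\rangle$ and $E(\rho)=5\delta+2\Lambda\rho/R$. For $\|v\|\le r$ and $\rho\le r$, Proposition 2.1 with $T=R/2$ gives a slope $s(v,\rho)$ with error at most $\rho E(\rho)$ in $B(v,\rho)$. With $T=R$, it gives a slope $s_*$ with error at most $2rE(r)$ in $B(0,2r)$.

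Comparing these approximations on their common domains, and with Taylor's formula at $v$, we get
$$
\|s(v,r)-s_*\|\le5E(r),
$$
$$
\|s(v,\rho)-s(v,\rho/2)\|\le3E(\rho),
$$
$$
\|s(v,\rho)-\nabla f(v)\|\le E(\rho)+\beta\rho/2 .
$$
Start at $\rho=r$ and halve it $\lceil\log_2(2+\beta r/\delta)\rceil$ times, after which $\beta\rho\le\delta$. The terms $\Lambda\rho/R$ sum geometrically, so
$$
\|\nabla f(v)-s_*\|\le C\big(\delta\log(2+\beta r/\delta)+\Lambda r/R\big).
$$
Apply this at $v=w$ and at $v=0$, take the supremum over $u$, and use $\Lambda\le\sqrt{\lambda_1}+\delta$.

**Lower bound.** Rescale to $r=1$, which replaces $\beta$ by $\beta r$, so that $\beta\ge\delta$. Take $\phi_{\gamma,m}$ with
$$
\gamma=\frac\delta{4C_0},\qquad m=\min\{1+\lfloor\log_4(\beta/\delta)\rfloor,\ \lfloor1/\gamma\rfloor\}.
$$
Its kernel is within $C_0\gamma^2\le\epsilon$ of one, and its Hessian has norm at most $\delta4^{m-1}\le\beta$. Its gradients at $(0,0)$ and $(0,1)$ are unit vectors at angle $m\gamma\le1$. They therefore differ by at least
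$$
m\gamma/2\ge c\min\{1,\ \delta\log(2+\beta/\delta)\}.\qquad∎
$$
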